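# On design invariance in law for high-dimensional predictive Bayesian regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive resampling for regression needs a distribution for the imputed covariates. Sun and Fong (2026) constructed a parametric martingale posterior whose mean and covariance are free of this choice, and proved asymptotic normality for a fixed number $p$ of covariates. We extend the invariance to the laws of all linear contrasts, with finite-sample error bounds for every $n$ and $p$. For Gaussian designs and models such as Student-$t$ and Gamma regression, we find the exact order of the error as an explicit function of the spectrum of the information matrix. A scale-free upper bound holds for all elliptical designs, without moment conditions. Under ridge regularization, asymptotic normality in these models holds uniformly in $p$. In logistic regression, however, a badly scaled design can collapse each marginal to a point while preserving its variance.

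## 1 Introduction

### 1.1 Design invariance for parametric martingale posteriors

A martingale posterior is the law of the limit of an estimator that is updated with data imputed from a sequence of predictives (Fong et al., 2023; Holmes and Walker, 2023; Fong and Yiu, 2026). In regression, future covariates are drawn from a predictive design distribution $P_X$, and ideally the posterior would not depend on this choice.

Sun and Fong (2026) gave an update, defined also for $p>n$, under which the posterior mean and covariance do not depend on $P_X$. They call this *weak design invariance* and ask how weak it is. Their theoretical answer is a central limit theorem with $p$ fixed and $n\to\infty$, which excludes the regime that motivates the method. Agnoletto et al. (2026) study a related least squares recursion. They obtain a series representation, a central limit theorem for fixed $p$, and exact invariance for Gaussian predictives. Wang et al. (2026) give Gaussian limits for general functionals of fixed dimension as $n\to\infty$. Quantitative martingale limit theorems exist in high dimension (Fang et al., 2026; Wu et al., 2026), but using them requires showing that no imputation step contributes much of the variance. This is the difficulty when $p>n$.

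In this paper we answer the question in arbitrary dimension, without changing the update. Theorem 1 gives a finite-sample bound for general models and designs, and contains the limit theorem of Sun and Fong as a special case. Theorem 2 gives matching upper and lower bounds for Gaussian designs. We then apply the results to ridge-regularized and logistic regression.

### 1.2 Setup

We use the model of Sun and Fong (2026). The response has density $p_Y(y\mid t)$ with $t=\beta^\top x$. The score $r(y\mid t)=\partial_t\log p_Y(y\mid t)$ has mean zero, variance $w(t)\in(0,\infty)$ and kurtosis $k(t)$. The observed data are fixed. They enter through an estimate $\beta_n\in\mathbb R^p$ and a positive definite matrix
$$\mathcal I_n=\sum_{j=1}^n w(\beta_n^\top X_j)X_jX_j^\top+D(\beta_n),$$
where $D(\beta_n)$ is a regularizer. For $i>n$, draw $X_i\sim P_X$ independently of the past, draw $Y_i\sim p_Y(\cdot\mid\beta_{i-1}^\top X_i)$, and set
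$$
\begin{aligned}
\mathcal I_i&=\mathcal I_{i-1}+w(\beta_n^\top X_i)X_iX_i^\top,\\
\beta_i&=\beta_{i-1}+\left[\frac{w(\beta_n^\top X_i)\{1+w(\beta_n^\top X_i)X_i^\top\mathcal I_{i-1}^{-1}X_i\}}{w(\beta_{i-1}^\top X_i)}\right]^{1/2}\mathcal I_i^{-1}X_i\,r(Y_i\mid\beta_{i-1}^\top X_i).
\end{aligned}\tag{1}
$$
We always assume that $P_X$ is not concentrated on a proper linear subspace.

Let $\Pi(P_X)$ be the law of $\beta_\infty=\lim_i\beta_i$, let $\Gamma=\mathcal N(\beta_n,\mathcal I_n^{-1})$, and define
$$\varepsilon(P_X)=\sup_{H\text{ half-space}}|\Pi(P_X)(H)-\Gamma(H)|.$$
Under two designs $P_X$ and $P_X'$, the posterior distribution functions of every contrast $u^\top\beta$ differ by at most $\varepsilon(P_X)+\varepsilon(P_X')$.

Constants $c,C>0$ may depend on the law of $\xi$ in Assumption 1 and on $(K,\lambda_0)$ in Assumption 2, when these are in force. They do not otherwise depend on $n$, $p$, the data or the design, except through quantities explicitly held fixed.

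## 2 From moments to distributions

### 2.1 Laplace example

Weak invariance can fail to control the law, and high dimension can repair the failure.

**Example 1.** Let $p_Y(y\mid t)=\exp(-|y-t|)/2$, $\beta_n=0$, $\mathcal I_n=I_p$ and $P_X=\mathcal N(0,\kappa^2I_p)$. As $\kappa\to0$, the posterior tends to $\mathcal N(0,I_p)$, by Theorem 2 below. As $\kappa\to\infty$, it tends to the uniform law on the sphere of radius $p^{1/2}$; see Appendix A.

For $p=1$ the second limit has two atoms. For large $p$, the two limits have nearly the same low-dimensional marginals (Diaconis and Freedman, 1987), although the norm still separates them. We therefore measure invariance through contrasts.

### 2.2 Series representation

For $i\ge1$, put $\tilde X_i=w(\beta_n^\top X_{n+i})^{1/2}X_{n+i}$ and $t_i=\beta_{n+i-1}^\top X_{n+i}$. Define
$$b_i=\frac{\mathcal I_n^{1/2}\mathcal I_{n+i-1}^{-1}\tilde X_i}{(1+\tilde X_i^\top\mathcal I_{n+i-1}^{-1}\tilde X_i)^{1/2}},\qquad \xi_i=\frac{r(Y_{n+i}\mid t_i)}{w(t_i)^{1/2}}.$$

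**Proposition 1.** *Almost surely, $\sum_i b_ib_i^\top=I_p$ and $\mathcal I_n^{1/2}(\beta_\infty-\beta_n)=\sum_i b_i\xi_i$. The posterior has mean $\beta_n$ and covariance $\mathcal I_n^{-1}$.*

This is the telescoping argument of Sun and Fong (2026), in the series form used by Agnoletto et al. (2026). It needs neither moments of $P_X$ nor continuity of $w$.

The shape of the posterior depends on how evenly the variance is shared among the terms. We measure this by
$$L(e)=\sum_{i\ge1}E(e^\top b_i)^4,\qquad L=\sup_{\|e\|=1}L(e).$$

**Assumption 1.** The function $w$ equals a constant $w_0$, the law of $\xi=w_0^{-1/2}r(Y\mid t)$ under $p_Y(\cdot\mid t)$ does not depend on $t$, and $k_0=E\xi^4<\infty$.

This covers location families whose score has four moments, and Gamma regression with a log link. We have $k_0=35/22$ for Student-$t_4$ errors and $k_0=3+6/\alpha$ for Gamma shape $\alpha$. In both cases $\xi$ has a density.

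**Proposition 2.** *Suppose Assumption 1 holds.*

*(i) We have $\varepsilon(P_X)\le CL^{1/2}$.*

*(ii) Let $X$ or $\xi$ be symmetric about zero. Then $\varepsilon(P_X)\le CL$ if $\xi$ has a density, and $\varepsilon(P_X)\ge cL$ if $k_0\ne3$.*

*(iii) If $k_0\neq3$, then along any sequence of problems with the same law of $\xi$, we have $\varepsilon(P_X)\to0$ if and only if $L\to0$.*

The proof uses classical tools; see Klartag and Sodin (2012) for related fast rates for weighted sums. Our main task is to bound $L$.

## 3 Design invariance in law

### 3.1 General designs

For a positive definite matrix $M$, specified in each result, define
$$x=M^{-1/2}\tilde X_1,\qquad A=M^{-1/2}\mathcal I_nM^{-1/2}.$$
Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $A$.

**Assumption 2.** The matrix $M=E(\tilde X_1\tilde X_1^\top)$ is finite, $\lambda_1\ge\lambda_0>0$, and for all unit vectors $e$ and all $0\preceq B\preceq A^{-1}$,
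$$E\left\{(e^\top x)^4\left(\frac{1+\operatorname{tr}B}{1+x^\top Bx}\right)^3\right\}\le K.$$

There are two simple sufficient conditions for the last inequality.

- It always holds with $K=(1+\operatorname{tr}A^{-1})^3\sup_eE(e^\top x)^4$.
- Suppose $w$ is constant and $X$ is an invertible linear image of a vector of independent standardized sub-Gaussian variables. Then it holds with $K$ depending only on $\lambda_0$ and the sub-Gaussian norms; see Appendix C.4.

The second condition includes centred Gaussian designs and product uniform or truncated normal designs.

Define
$$m=\lambda_1(1+\operatorname{tr}A^{-1})^{1/2},\qquad \bar k(a)=\sup_{|t|\le a}k(t),\qquad V=E_{P_X}\{(\beta_n^\top X)^2+X^\top\mathcal I_n^{-1}X\}.$$
Here $m$ acts as an effective sample size, and $V$ is the posterior mean square of the linear predictor at a new covariate.

**Theorem 1 (Design invariance in law).** *Under Assumption 2, $L\le C/m$, and for every $a\in(0,\infty]$,*
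$$\varepsilon(P_X)\le C\left\{\left(\frac{\bar k(a)}{m}\right)^{1/5}+\left(\frac{V}{a^2}\right)^{1/6}\right\},\tag{2}$$
*where the second term is omitted if $a=\infty$. If Assumption 1 also holds, then:*

*(i) $\varepsilon(P_X)\le Cm^{-1/2}$;*

*(ii) $\varepsilon(P_X)\le Cm^{-1}$ when $\xi$ has a density and $X$ or $\xi$ is symmetric about zero;*

*(iii) when $k_0\neq3$, along any sequence of problems with the same $K$, $\lambda_0$ and law of $\xi$, we have $\varepsilon(P_X)\to0$ if and only if $m\to\infty$.*

**Remark 1.** Theorem 2 of Sun and Fong (2026) fixes $p$ and $P_X$, and assumes that $\beta_n$ converges and that $\mathcal I_n/n$ has a positive definite limit. It also assumes either constant $w,k$ and $E\|X\|^4<\infty$, or continuous $w,k$ and compact support. In both cases $\lambda_1\asymp n$, the quantities $K$ and $V$ stay bounded, and $\bar k(a)<\infty$ for finite $a$. Letting $n\to\infty$ and then $a\to\infty$ in (2) recovers that theorem, by the Cramér–Wold device. We do not claim that the exponents in (2) are optimal.

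**Remark 2.** Under Assumptions 1 and 2, replacing $X$ by $\kappa X$ with $\kappa\to0$ preserves $K$ and sends $m$ to infinity. Hence $\Gamma$ is the only possible common posterior. A lower bound on $\varepsilon(P_X)$ is thus a lower bound on the sensitivity to the design.

### 3.2 Exact rates for Gaussian designs

For elliptical designs we can drop Assumption 2 and use the whole spectrum. Define
$$\nu_l=\sum_{j=1}^p\min\left(\frac{\lambda_j}{\lambda_l},\frac{\lambda_l}{\lambda_j}\right),\qquad \mu_l=\lambda_l+\nu_l,\qquad \nu=\min_l\nu_l,\qquad\mu=\min_l\mu_l.$$
The quantity $\nu_l$ is a weighted count of the eigenvalues near $\lambda_l$. It does not change when $M$ is rescaled.

**Theorem 2 (Exact rate).** *Suppose Assumption 1 holds, and $x$ is spherically symmetric for some $M\succ0$.*

*(i) We have $L\le66/\nu$. Hence $\varepsilon(P_X)\le C\nu^{-1/2}$, and $\varepsilon(P_X)\le C/\nu$ if $\xi$ has a density.*

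*(ii) If $x\sim\mathcal N(0,I_p)$, then*
$$\frac1{52\mu}\le L\le\frac{66}{\mu}.$$
*Hence $\varepsilon(P_X)\le C\mu^{-1/2}$. If $\xi$ has a density and $k_0\ne3$, then*
$$c/\mu\le\varepsilon(P_X)\le C/\mu.\tag{3}$$

The constants in (3) depend only on the law of $\xi$. There is no condition on $n$, $p$, the data, the regularizer or the scale of the design.

For $A=\operatorname{diag}(1,\dots,1,p^{1/2})$ we have $m\asymp\mu\asymp p^{1/2}$, so Theorem 1(ii) cannot be improved. The lower bound needs some restriction on $\xi$, since Gaussian scores give $\varepsilon(P_X)=0$.

**Remark 3.** Under Assumption 1, the joint law of any $d$ contrasts is within $Cd^{7/4}L^{1/2}$ of its law under $\Gamma$, uniformly over convex sets; see Appendix B. Example 1 shows that invariance over convex sets can fail for $d=p$, however large $\mu$ is.

### 3.3 Practical considerations for $P_X$

Sun and Fong (2026) recommend $P_X=\mathcal N(0,\kappa^2I_p)$, with $\kappa$ large to speed up resampling. Under Assumption 1, $A=\mathcal I_n/(w_0\kappa^2)$. Increasing $\kappa$ shrinks the term $\lambda_l$ of $\mu_l$ and leaves $\nu_l$ unchanged. When $k_0\ne3$, an arbitrarily large $\kappa$ is therefore harmless exactly when $\nu$ is large, which can be checked from $\mathcal I_n$ before resampling. For fixed $p$ and $\mathcal I_n\asymp nI_p$, asymptotic normality holds if and only if $\kappa^2=o(n)$.

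Our results under Assumption 1 use only the series in Proposition 1. They therefore also cover the recursion of Agnoletto et al. (2026) with its default predictive variance, provided the errors have four moments.

## 4 Examples

For ridge regularization, the restriction on $p$ can be removed altogether.

**Corollary 1 (Ridge).** *Suppose Assumption 1 holds and $D=\tau I_p$ with $\tau>0$ fixed. In (i) and (ii), let the coordinates under $P_X$ be independent copies of a fixed nondegenerate centred sub-Gaussian variable. In (ii) and (iii), let the observed covariates be the leading $n\times p$ block of an infinite array of independent copies of a standardized variable with four moments.*

*(i) For arbitrary data and $p>n$, we have $\varepsilon(P_X)\le C(p-n)^{-1/4}$.*

*(ii) Almost surely, $\sup_{p\ge1}\varepsilon(P_X)\to0$ as $n\to\infty$.*

*(iii) Let $p/n\to\gamma\in(0,\infty)\setminus\{1\}$, let $\xi$ have a density, and let $k_0\ne3$. Almost surely for all large $n$, we have $\varepsilon(P_X)\le C/n$ for every spherically symmetric $P_X$, and $\varepsilon(P_X)\ge c/n$ for every $P_X=\mathcal N(0,\kappa^2I_p)$ with $\kappa\ge1$.*

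When the kurtosis is unbounded, the term involving $V$ in (2) cannot be dropped.

**Proposition 3 (Logistic regression).** *Let $p\to\infty$, with $n$ arbitrary.*

*(i) Consider logistic regression, or Poisson regression with a log link. Let $\mathcal I_n\succeq\tau I_p$ with $\tau>0$ fixed, and $\|\beta_n\|^2=O(p)$. If $P_X=\mathcal N(0,I_p/p)$, then $\varepsilon(P_X)\to0$.*

*(ii) Consider logistic regression with $\beta_n=0$ and $\mathcal I_n=I_p$. If $P_X=\mathcal N(0,I_p)$, then each coordinate of $\beta_\infty$ has variance one and tends to zero in probability.*

In the setting of (ii), Assumption 2 holds with fixed constants and $m\to\infty$. The two designs give the same posterior mean and covariance, yet the marginals tend to $\mathcal N(0,1)$ under one and to a point mass under the other.

## Summary of Appendix

Appendices A and B relate $\varepsilon(P_X)$ to $L$. The main arguments are in Appendix C, which uses exchangeability of the imputed covariates, and Appendix D, which uses their rotation invariance. Appendices E and F treat the examples.

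For a unit vector $e$, we write $\theta_i=e^\top b_i$ and $W=\sum_i\theta_i\xi_i$. We write $d_K(W)$ for the Kolmogorov distance from $W$ to $\mathcal N(0,1)$, so that $\varepsilon(P_X)=\sup_e d_K(W)$. Bounds quoted for finite sums extend to our series by truncation and passage to the limit.

## A Proof of Proposition 1

Put $R_i=\mathcal I_n^{1/2}\mathcal I_{n+i}^{-1}\mathcal I_n^{1/2}$. The Sherman–Morrison formula applied to (1) gives
$$\mathcal I_n^{1/2}(\beta_{n+i}-\beta_{n+i-1})=b_i\xi_i,\qquad b_ib_i^\top=R_{i-1}-R_i.$$
The bounded matrices $\tilde X_i\tilde X_i^\top/(1+\|\tilde X_i\|^2)$ have a positive definite mean. By the strong law, $\lambda_{\min}(\mathcal I_{n+i})\to\infty$ almost surely. Hence $R_i\to0$ and $\sum_ib_ib_i^\top=I_p$. In particular, $\|b_i\|\le1$ and $\sum_i\theta_i^2=1$.

Given all the covariates and the earlier responses, $\xi_i$ has mean zero and variance one. The partial sums thus form an $L^2$-bounded martingale with covariance $I_p-ER_i\to I_p$. ∎

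For Example 1, write $X_{n+i}=\kappa Z_i$ with $Z_i$ standard normal. As $\kappa\to\infty$, we have $R_p\to0$ almost surely. So $\sum_{i>p}b_i\xi_i\to0$ in $L^2$, and the square matrix $B=(b_1,\dots,b_p)$ satisfies $BB^\top\to I_p$. Since $\xi_i=\pm1$, it follows that $\|\beta_\infty\|^2\to p$ in probability. Rotation invariance identifies the limit.

## B Proof of Proposition 2

Under Assumption 1, the $\xi_i$ are independent copies of $\xi$, independent of the covariates. Put $\ell=\sum_i\theta_i^4\in(0,1]$, so that $E\ell=L(e)$.

**Part (i).** Conditionally on the covariates, the Berry–Esseen theorem (Feller, 1971, Chapter XVI) bounds the Kolmogorov distance by $CE|\xi|^3\sum_i|\theta_i|^3\le C\ell^{1/2}$. Now take expectations.

**Part (ii).** Changing the sign of $X_{n+i}$ changes the sign of $b_i$ and no other $b_j$. Under either symmetry, we may therefore multiply the $\xi_i$ by independent random signs without changing the law of $W$. The conditional characteristic function is then
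$$f(s)=\prod_i\phi(\theta_is),\qquad\phi(s)=E\cos(s\xi).$$
Taylor's theorem gives $|\phi(s)-\exp(-s^2/2)|\le Cs^4$.

Suppose $\xi$ has a density. Then $|\phi|$ is bounded away from one outside each neighbourhood of zero. So both $|\phi(s)|$ and $\exp(-s^2/2)$ are at most $\exp\{-cs^2/(1+s^2)\}$. Jensen's inequality with weights $\theta_i^2$ gives
$$\sum_i\frac{\theta_i^2s^2}{1+\theta_i^2s^2}\ge\frac{s^2}{1+\ell s^2}\ge\frac12\min(s^2,\ell^{-1}).$$
Replacing the factors of $f$ one at a time, we obtain
$$|f(s)-\exp(-s^2/2)|\le C\ell s^4\exp\{-c\min(s^2,\ell^{-1})\}.$$
Esseen's smoothing inequality bounds the conditional Kolmogorov distance by
$$C\ell+C\int_0^{1/\ell}\frac{|f(s)-\exp(-s^2/2)|}{s}\,ds\le C\ell\{1+\ell^{-4}\exp(-c/\ell)\}\le C\ell.$$
Taking expectations gives the upper bound.

Now suppose $k_0\ne3$. Since $\log\phi(s)+s^2/2=(k_0-3)s^4/24+o(s^4)$, there is $s_0>0$ such that
$$\frac1{48}\le\frac{\log\phi(s)+s^2/2}{(k_0-3)s^4}\le\frac1{12}\qquad(0<|s|\le s_0).$$
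Apply this to each nonzero $\theta_is$, sum, exponentiate and take expectations. This gives
$$\operatorname{sign}(k_0-3)\{E\cos(sW)-\exp(-s^2/2)\}\ge cs^4L(e)\qquad(|s|\le s_0).$$
The Fejér function $h(y)=\int_0^{s_0}(s_0-s)\cos(sy)\,ds=\{1-\cos(s_0y)\}/y^2$ has an integrable derivative. For $Z\sim\mathcal N(0,1)$, integration by parts yields
$$cL(e)\le|Eh(W)-Eh(Z)|\le\|h'\|_1\,d_K(W).$$

**Part (iii).** One direction is (i). For the other, we use $EW^4=3+(k_0-3)L(e)$.

Given $\eta>0$, write $\xi=\xi'+\xi''$ with both parts centred, $\xi'$ bounded and $E(\xi'')^4\le\eta$. The first part of $W$ is uniformly sub-Gaussian, and the second has fourth moment at most $3\eta$. Hence $W^4$ is uniformly integrable over all weights. Choose $e$ with $L(e)\ge L/2$. If $\varepsilon(P_X)\to0$, then $EW^4\to3$, so $L\to0$. ∎

For Remark 3 we use Raič (2019). For independent centred $Z_i\in\mathbb R^d$ with total covariance $I_d$, the law of $\sum_iZ_i$ is within $58d^{1/4}\sum_iE\|Z_i\|^3$ of $\mathcal N(0,I_d)$ on convex sets. Apply this conditionally to $Z_i=Ub_i\xi_i$, where $U$ has $d$ orthonormal rows. The claim follows from
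$$E\sum_i\|Ub_i\|^3\le\Big(d\,E\sum_i\|Ub_i\|^4\Big)^{1/2}\le(d^3L)^{1/2}.$$

## C Proof of Theorem 1

### C.1 Setup and notation

Let $x_i=M^{-1/2}\tilde X_i$, and put
$$\Sigma_i=\Big(A+\sum_{j\le i}x_jx_j^\top\Big)^{-1},\qquad q_i=1+x_i^\top\Sigma_{i-1}x_i.$$
The matrix $A^{1/2}M^{1/2}\mathcal I_n^{-1/2}$ is orthogonal. After this change of basis, which does not affect $L$,
$$b_i=q_i^{-1/2}A^{1/2}\Sigma_{i-1}x_i,\qquad R_i=A^{1/2}\Sigma_iA^{1/2}.\tag{C.1}$$
We use these coordinates here and in Appendix D.

Fix $e$, let $u=A^{1/2}e$, and define
$$s_i=\|\Sigma_iu\|,\qquad T_i=1+\operatorname{tr}\Sigma_i,\qquad\delta_i=s_i^2/T_i,$$
$$z_i=u^\top\Sigma_{i-1}x_i,\qquad y_i=z_i/q_i=u^\top\Sigma_ix_i.$$
Then $\theta_i^2=z_i^2/q_i$, $u^\top\Sigma_iu\le1$ and $0<s_i^2\le1/\lambda_1$. At step $i$, let $E'$ denote expectation given the previous steps. Assumption 2 gives $E(xx^\top)=I_p$ and, on taking $B=0$, $K\ge1$.

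### C.2 Intermediate lemmas

**Lemma C.1 (One-step moments).** *Write $s=s_{i-1}$, $T=T_{i-1}$, $z=z_i$ and $q=q_i$. For every unit vector $f$ and $j=1,2,3$,*
$$E'\frac{z^2}{q^j}\ge\frac{s^2}{(KT)^j},\qquad E'\frac{z^2(f^\top x_i)^2}{q^3}\le\frac{Ks^2}{T^3},\qquad E'\frac{z^4}{q^2}\le\frac{Ks^4}{T^2}.$$
*Consequently,*
$$\delta_{i-1}\le KE'\theta_i^2,\qquad E'\theta_i^4\le K\delta_{i-1}^2,\qquad\sum_{i\ge0}E\delta_i\le K.\tag{C.2}$$

*Proof.* Assumption 2 with $B=0$ and Cauchy–Schwarz give $E'z^2(f^\top x_i)^2\le Ks^2$. Expanding $q$ in the eigenbasis of $\Sigma_{i-1}$ gives $E'(z^2q)\le Ks^2T$. Jensen's inequality with weight $z^2/s^2$ proves the first bound.

The second bound follows from Cauchy–Schwarz and Assumption 2 with $B=\Sigma_{i-1}$. The third follows from Hölder's inequality between the cases $B=0$ and $B=\Sigma_{i-1}$. The last part of (C.2) uses $\sum_i\theta_i^2=1$. ∎

The next lemma replaces $s_{i-1}$ by $s_i$, which is a symmetric function of $x_1,\dots,x_i$.

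**Lemma C.2 (Stability).** *With $\Lambda=1+K^4/\lambda_0$, we have $\delta_{i-1}^2\le K^2\Lambda^2E'(y_i^2s_i^2)$.*

*Proof.* Write $\Sigma=\Sigma_{i-1}$, $\omega=y_i^2/E'y_i^2$ and $H=E'(\omega x_ix_i^\top/q_i)$. By Sherman–Morrison,
$$E'(\omega\Sigma_iu)=(I-\Sigma H)\Sigma u.$$
Also $1-\operatorname{tr}(\Sigma H)=E'(\omega/q_i)>0$. Lemma C.1 gives
$$\frac{\|H\|}{1-\operatorname{tr}(\Sigma H)}=\sup_{\|f\|=1}\frac{E'\{z_i^2(f^\top x_i)^2q_i^{-3}\}}{E'(z_i^2q_i^{-3})}\le K^4.$$
Now use the identity
$$(I-\Sigma H)^{-1}=I+\Sigma H^{1/2}(I-H^{1/2}\Sigma H^{1/2})^{-1}H^{1/2}.$$
Since $\|\Sigma\|\le1/\lambda_0$ and $\|H^{1/2}\Sigma H^{1/2}\|\le\operatorname{tr}(\Sigma H)$, this matrix has norm at most $\Lambda$. Jensen's inequality then gives $E'(\omega s_i^2)\ge s_{i-1}^2/\Lambda^2$. Multiply by $E'y_i^2\ge s_{i-1}^2/(KT_{i-1})^2$. ∎

We now use a leave-one-out argument, of the kind familiar from ridge regression (Mourtada and Rosasco, 2022).

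**Lemma C.3 (Bounds on $L$).** *We have $\lambda_0^2/(K^2m^4)\le L\le3K^4\Lambda^2/m$.*

*Proof.* By (C.2), $L(e)\le K\sum_{i\ge0}E\delta_i^2$. Recall that $\delta_i\le1/(\lambda_1T_i)$ and $m=\lambda_1T_0^{1/2}$. If $T_0\le4$, then $\delta_i\le2/m$ and (C.2) gives $L(e)\le2K^2/m$.

Suppose $T_0>4$, and let $G_i$ be the indicator of $\{T_i\le T_0^{1/2}\}$. When $G_i=0$ we have $\delta_i\le1/m$, so
$$\sum_{i\ge0}E\{\delta_i^2(1-G_i)\}\le K/m.$$

For the remaining terms, note that $G_{i-1}\le G_i$ and that $s_i^2G_i$ is symmetric in $x_1,\dots,x_i$. Moreover,
$$\sum_{j\le i}(u^\top\Sigma_ix_j)^2=u^\top\Sigma_i(\Sigma_i^{-1}-A)\Sigma_iu\le1.$$
Lemma C.2 and exchangeability therefore give
$$E(\delta_{i-1}^2G_{i-1})\le K^2\Lambda^2E(y_i^2s_i^2G_i)\le\frac{K^2\Lambda^2}{i}E(s_i^2G_i)\le\frac{K^2\Lambda^2T_0^{1/2}}{i}E(\delta_iG_i).$$
Each step lowers the trace by $x_j^\top\Sigma_{j-1}^2x_j/q_j\le1/\lambda_1$. Since $T_0^{1/2}<T_0/2$, the event $G_i=1$ forces $i\ge\lambda_1T_0/2$. Summing over $i$ and using (C.2) bounds these terms by $2K^3\Lambda^2/m$. This proves the upper bound.

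For the lower bound, let $e$ be an eigenvector for $\lambda_1$. Then $\delta_0=1/(\lambda_1T_0)\ge\lambda_0/m^2$, and $L\ge(E\theta_1^2)^2\ge\delta_0^2/K^2$. ∎

### C.3 Normal approximation

Parts (i)–(iii) follow from Lemma C.3 and Proposition 2. It remains to prove (2), and we may assume that its right side is finite.

We use the Heyde–Brown inequality in the form of Haeusler (1988, Theorem 1). For martingale differences $Z_i$ with filtration $(\mathcal G_i)$,
$$d_K\Big(\sum_iZ_i\Big)\le C\Big\{\sum_iEZ_i^4+E\Big|\sum_iE(Z_i^2\mid\mathcal G_{i-1})-1\Big|^2\Big\}^{1/5}.$$

Leave the recursion unchanged. Let $\xi_i'=\xi_i$ if $|t_i|\le a$, and otherwise let $\xi_i'$ be an independent random sign. Put $W'=\sum_i\theta_i\xi_i'$. Let $\mathcal G_i$ be generated by all the covariates and the first $i$ imputed responses and signs. The conditional variances of $\theta_i\xi_i'$ sum to one, so
$$d_K(W')\le C\{\bar k(a)L\}^{1/5}.$$
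This settles the case $a=\infty$.

For finite $a$, put $N_i^2=\beta_{n+i}^\top E_{P_X}(XX^\top)\beta_{n+i}$. Doob's inequality and Proposition 1 give $E\sup_iN_i^2\le4V$. By Cauchy–Schwarz, Markov's inequality and (C.2),
$$E'\{\theta_i^2\mathbf 1(|t_i|>a)\}\le K^{1/2}\delta_{i-1}N_{i-1}/a\le K^{3/2}N_{i-1}E'(\theta_i^2)/a.$$
Sum over $i$ and use $\sum_i\theta_i^2=1$ to obtain
$$E(W-W')^2=2E\sum_i\theta_i^2\mathbf 1(|t_i|>a)\le4K^{3/2}V^{1/2}/a.$$
For any $\eta>0$, we have $d_K(W)\le d_K(W')+\eta+\eta^{-2}E(W-W')^2$. Taking $\eta=(V/a^2)^{1/6}$ proves (2). ∎

### C.4 Verifying assumptions

In the sub-Gaussian case of Section 3.1, $x$ is an orthogonal image of a vector of independent standardized sub-Gaussian variables. For $0\preceq B\preceq I/\lambda_0$, we have $\operatorname{tr}B^2\le\operatorname{tr}B/\lambda_0$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) then gives
$$P(x^\top Bx<\tfrac12\operatorname{tr}B)\le2\exp(-c\lambda_0\operatorname{tr}B),$$
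with $c$ depending only on the sub-Gaussian norms. The ratio in Assumption 2 is at most $2$ off this event and at most $1+\operatorname{tr}B$ on it. Its sixth moment is therefore bounded uniformly in $B$ and $p$. So is $E(e^\top x)^8$, and Cauchy–Schwarz gives the claim.

## D Proof of Theorem 2

We use (C.1) and rotate so that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Let $e_1,\dots,e_p$ be the coordinate vectors.

### D.1 Upper bound for elliptical designs

The key step compares the coordinates of a single $b_i$. We differentiate along a rotation, a device used for Haar matrices by Meckes (2008).

**Lemma D.1 (Comparison of coordinates).** *Fix $i$ and write $v=b_i$. For all $j,l$,*
$$\min(\lambda_j/\lambda_l,\lambda_l/\lambda_j)\,Ev_l^4\le22\,E(v_l^2v_j^2).$$

*Proof.* We may assume $j\ne l$. Regard $g=q_i^{-1/2}\Sigma_{i-1}x_i$ as a function $g(A;x_{1:i})$, so that $v=A^{1/2}g$. For orthogonal $O$,
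$$g(A;Ox_{1:i})=O\,g(O^\top AO;x_{1:i}).$$
The differential of $g$ in $A$ is
$$dg=-(\Sigma_{i-1}-\tfrac12gg^\top)(dA)g=-\tfrac12(\Sigma_{i-1}+\Sigma_i)(dA)g.$$

Rotate $x_1,\dots,x_i$ by $O=\exp(\varphi J)$, where $J=e_je_l^\top-e_le_j^\top$. The derivative of $O^\top AO$ at $\varphi=0$ is $AJ-JA$. With $R=(R_{i-1}+R_i)/2$, the derivative of $v$ is therefore
$$\dot v=(I-R)A^{1/2}JA^{-1/2}v+RA^{-1/2}JA^{1/2}v.$$
Put $\rho=(\lambda_j/\lambda_l)^{1/2}$ and $\bar\rho=\max(\rho,1/\rho)$. In coordinates,
$$\dot v_j=\eta_1v_l-\eta_3v_j,\qquad\dot v_l=-\eta_2v_j-\eta_3v_l,$$
where
$$\eta_1=(1-R_{jj})\rho+R_{jj}/\rho,\qquad\eta_2=(1-R_{ll})/\rho+R_{ll}\rho,\qquad\eta_3=R_{jl}(\rho-1/\rho).$$
Since $0\preceq R\preceq I$, both $\eta_1$ and $\eta_2$ lie in $[1/\bar\rho,\bar\rho]$. Also $R^2\preceq R$, so $R_{jl}^2\le R_{jj}(1-R_{jj})$. Hence
$$\eta_3^2\le\bar\rho^2\min(R_{jj},1-R_{jj})\le\bar\rho\,\eta_1.$$

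By spherical symmetry, $E(v_l^3v_j)$ does not depend on $\varphi$. The formulas above hold at every $\varphi$ when evaluated at the rotated covariates, and they are uniformly bounded. We may thus differentiate under the expectation:
$$E(\eta_1v_l^4)=3E(\eta_2v_l^2v_j^2)+4E(\eta_3v_l^3v_j).$$
Finally, $4|\eta_3v_l^3v_j|\le\frac12\eta_1v_l^4+8\bar\rho\,v_l^2v_j^2$. Therefore
$$\frac{Ev_l^4}{2\bar\rho}\le\frac12E(\eta_1v_l^4)\le11\bar\rho\,E(v_l^2v_j^2).\qquad∎$$

Summing over $j$ and using $\|v\|\le1$ gives
$$\nu_l\,Ev_l^4\le22\,Ev_l^2.\tag{D.1}$$
Summing (D.1) over $i$ gives $L(e_l)\le22/\nu_l$.

Because $A$ is diagonal, the law of $v$ is invariant under sign changes of its coordinates. For a unit vector $e=\sum_lc_le_l$, this implies
$$E(e^\top v)^4\le3E\Big(\sum_lc_l^2v_l^2\Big)^2\le3\sum_lc_l^2Ev_l^4.$$
Thus $L\le3\max_lL(e_l)\le66/\nu$.

### D.2 Upper bound for Gaussian designs

Let $\mathbf X$ be the $i\times p$ matrix with rows $x_1^\top,\dots,x_i^\top$, and let $\mathbf c_1,\dots,\mathbf c_p$ be its columns. The Woodbury identity gives
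$$1-(R_i)_{ll}=\lambda_l^{-1}\mathbf c_l^\top(I_i+\mathbf XA^{-1}\mathbf X^\top)^{-1}\mathbf c_l.\tag{D.2}$$

We represent the term $I_i$ by extra covariates. Append to $\mathbf X$ an independent $i\times N$ standard Gaussian matrix $\mathbf G$, and replace $A$ by $\operatorname{diag}(A/N,I_N)$. For $N\ge\lambda_l$, the value of $\nu_l$ in the enlarged problem is $\nu_l+\lambda_l=\mu_l$. The right side of (D.2) becomes
$$\lambda_l^{-1}\mathbf c_l^\top(N^{-1}I_i+N^{-1}\mathbf G\mathbf G^\top+\mathbf XA^{-1}\mathbf X^\top)^{-1}\mathbf c_l,$$
which converges almost surely to its original value as $N\to\infty$. The same is then true of $v_l^2=(R_{i-1}-R_i)_{ll}$.

By bounded convergence, (D.1) holds with $\mu_l$ in place of $\nu_l$. Hence $L\le66/\mu$.

### D.3 Lower bound

We show that at least half the variance of coordinate $l$ is generated within $O(\mu_l)$ steps of step $l$. As in Halko et al. (2011), we split the columns at $l$. We use that an $a\times b$ standard Gaussian matrix $Z$ satisfies
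$$E(Z^\top Z)^{-1}=I_b/(a-b-1)\qquad(a\ge b+2).\tag{D.3}$$

**Lemma D.2 (Localization).** *If $i\ge l+2$, then $E(R_i)_{ll}\le\mu_l/(i-l-1)$. If $1\le i\le l-3$, then $E\{1-(R_i)_{ll}\}\le\mu_l/(l-i-2)$.*

*Proof.* Completing the square and using (D.2),
$$(\Sigma_i)_{ll}=\min_{h\in\mathbb R^i}\{\|h\|^2+(e_l-\mathbf X^\top h)^\top A^{-1}(e_l-\mathbf X^\top h)\}.$$
Let $Z=(\mathbf c_1,\dots,\mathbf c_l)$, and take $h$ to be the last column of $Z(Z^\top Z)^{-1}$. The first $l$ coordinates of $e_l-\mathbf X^\top h$ vanish, and $h$ is independent of the remaining columns. By (D.3),
$$E(R_i)_{ll}\le\frac{\lambda_l+\sum_{j>l}\lambda_l/\lambda_j}{i-l-1}\le\frac{\mu_l}{i-l-1}.$$

For the second claim, let $Z=(\mathbf c_1,\dots,\mathbf c_{l-1})$ and $A_-=\operatorname{diag}(\lambda_1,\dots,\lambda_{l-1})$. By (D.2),
$$1-(R_i)_{ll}\le\lambda_l^{-1}\mathbf c_l^\top(ZA_-^{-1}Z^\top)^{-1}\mathbf c_l=\lambda_l^{-1}\min\{h^\top A_-h:Zh=\mathbf c_l\}.$$
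Take $h=Z^\top(ZZ^\top)^{-1}\mathbf c_l$. Its $l-1$ coordinates are exchangeable, and $E\|h\|^2=i/(l-i-2)$ by (D.3). Hence $Eh_j^2\le1/(l-i-2)$. The claim follows because $\sum_{j<l}\lambda_j/\lambda_l\le\mu_l$. ∎

Put $i_+=l+1+\lceil4\mu_l\rceil$ and $i_-=\max(0,l-2-\lceil4\mu_l\rceil)$. Lemma D.2 and $R_0=I$ give
$$\sum_{i_-<i\le i_+}E(e_l^\top b_i)^2=E(R_{i_-}-R_{i_+})_{ll}\ge\tfrac12.$$
Since $\mu_l\ge1$, the sum has at most $8\mu_l+5\le13\mu_l$ terms. Cauchy–Schwarz gives $L(e_l)\ge1/(52\mu_l)$, and hence $L\ge1/(52\mu)$.

The statements about $\varepsilon(P_X)$ follow from Proposition 2, since the design is symmetric. ∎

## E Proof of Corollary 1

Let $Z_p$ be the observed $n\times p$ covariate matrix. In (i) and (ii), let $\kappa^2$ be the coordinate variance under $P_X$. Then $A$ equals
$$A_p=\lambda_0I_p+\kappa^{-2}Z_p^\top Z_p,\qquad\lambda_0=\tau/(w_0\kappa^2).$$
By Appendix C.4, Assumption 2 holds with a fixed $K$.

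**Part (i).** At least $p-n$ eigenvalues equal $\lambda_0$, so $m\ge\{\lambda_0(p-n)\}^{1/2}$. Apply Theorem 1(i).

**Part (ii).** Fix $\gamma\in(0,1)$ and let $p'=\lfloor\gamma n\rfloor$. Almost surely, the extreme eigenvalues of $Z_{p'}^\top Z_{p'}/n$ tend to $(1\pm\gamma^{1/2})^2$ (Bai and Yin, 1993). Its spectral distribution tends to the law of Marchenko and Pastur (1967), whose inverse moment is $1/(1-\gamma)$. Hence
$$\lambda_{\min}(A_{p'})\to\infty,\qquad\operatorname{tr}A_{p'}^{-1}\to\kappa^2\gamma/(1-\gamma).$$
For $p\le p'$, interlacing gives $m\ge\lambda_{\min}(A_{p'})$. For $p\ge p'$, the leading block of $A_p^{-1}$ dominates $A_{p'}^{-1}$, so $m\ge\lambda_0(\operatorname{tr}A_{p'}^{-1})^{1/2}$. Therefore
$$\liminf_n\inf_pm\ge\lambda_0\kappa\{\gamma/(1-\gamma)\}^{1/2}.$$
Let $\gamma\uparrow1$ along a sequence and apply Theorem 1(i).

**Part (iii).** Apply the Bai–Yin theorem to $Z_p$ or its transpose. For large $n$, the matrix $\mathcal I_n$ has $\min(n,p)$ eigenvalues in $[cn,Cn]$, and the remaining $(p-n)_+$ equal $\tau$. Each nonempty group has at least $cn$ members. Thus $\nu\ge cn$ whenever $M$ is a multiple of $I_p$. For the Gaussian designs with $\kappa\ge1$, we also have $\mu\le\lambda_1+p\le Cn$. Apply Theorem 2. ∎

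## F Proof of Proposition 3

**Part (i).** In both models, $w(t)$ and $1/w(t)$ are at most $4\exp|t|$, and $k$ is continuous. The variable $\beta_n^\top X$ is centred Gaussian with bounded variance. So every fixed positive or negative moment of $w(\beta_n^\top X)$ is bounded.

Cauchy–Schwarz then gives $cI_p/p\preceq M\preceq CI_p/p$ and $\sup_eE(e^\top x)^4\le C$. It follows that $m\ge\lambda_1\ge cp$, and that $\operatorname{tr}A^{-1}$, $K$ and $V$ are bounded. Let $p\to\infty$ and then $a\to\infty$ in (2).

**Part (ii).** Write $S_i=\beta_{n+i}=\sum_{j\le i}b_j\xi_j$, and let $N=2p+1$. Since $w(0)=1/4$, (D.3) gives
$$E\|S_\infty-S_N\|^2=E\operatorname{tr}\mathcal I_{n+N}^{-1}\le4.$$
Given the past, $t_i\sim\mathcal N(0,\|S_{i-1}\|^2)$. Given also the new covariate, $|\xi_i|$ equals $\exp(-|t_i|/2)$, except on an event of probability at most $\exp(-|t_i|)$, where it equals $\exp(|t_i|/2)$. We make three estimates.

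*Steps with a large linear predictor.* With probability at least $1-N/p^2$, every $i\le N$ with $|t_i|>2\log p$ has $|\xi_i|\le1/p$. The norms of these increments then sum to at most $3$.

*The largest increment.* Every centred Gaussian density is at most $1/|t|$ at $t$. So for $y>1$,
$$P(|\xi_i|>y)\le2\int_{2\log y}^\infty\frac{\exp(-t)}{t}\,dt\le\frac1{y^2\log y}.$$
A union bound gives $\max_{i\le N}|\xi_i|=o_P(p^{1/2})$.

*Other steps away from the origin.* Consider the martingale
$$U_j=\sum_{i\le j}b_i\xi_i\,\mathbf 1(|t_i|\le2\log p,\ \|S_{i-1}\|>p^{1/4}).$$
Each indicator has expectation at most $2p^{-1/4}\log p$, so $E\|U_N\|^2=o(p)$. Doob's inequality gives $\max_{j\le N}\|U_j\|=o_P(p^{1/2})$.

Split the path at the last index $j\le N$ with $\|S_j\|\le p^{1/4}$, which exists because $S_0=0$. With probability tending to one,
$$\|S_N\|\le p^{1/4}+\max_{i\le N}|\xi_i|+2\max_{i\le N}\|U_i\|+3.$$
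Hence $\|\beta_\infty\|^2/p\to0$ in probability. The coordinates of $\beta_\infty$ are exchangeable, so by concavity
$$E\min\{1,(\beta_\infty^{(j)})^2\}\le E\min(1,\|\beta_\infty\|^2/p)\to0.$$
Each coordinate has variance one by Proposition 1. ∎
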